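# Randomly gated associative memory networks: a time-uniform ceiling on retrieval in the thermodynamic limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goto, Lopez Rios, Scholz and Vaikuntanathan found that randomly wired multiplicative gates let a Hebbian network hold a large overlap with a cued pattern above the classical capacity. We ask how much better such gating could do. We consider tanh neurons, $\alpha N$ random binary patterns, cues corrupted independently at each neuron, and discrete-time dynamics with any step size up to one. Each gate may depend on its neuron's cue and, monotonically, on a Gaussian random projection of an arbitrary causal global signal. We prove that, as $N\to\infty$, the overlap at any fixed time is at most an explicit ceiling. The ceiling is given by a scalar isotonic regression and depends only on $\alpha$ and the law of the cue. It also holds for the continuous-time model of Goto *et al.* at every finite gate steepness. For sign-flip cues and $\alpha\ge4/3$ it is the exact optimum, attained by one unit-step gate pulse and a sign readout. At load $0.4$, with their additive cue of overlap $0.55$, the optimum lies between $0.876$ and $0.893$.

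**Significance statement.** A gate can preserve a memory by stopping the dynamics at a good moment. We bound how much it can also improve the memory. For large Hebbian networks with monotone neurons and randomly addressed gates, no choice of gain, steepness or modulatory signal removes the loss of fidelity at extensive load. At high load, for cues with flipped bits, recurrence adds nothing to the best single update.

## I. INTRODUCTION

A Hebbian network of $N$ neurons is predicted to lose its retrieval states at about $0.138N$ stored patterns [1,2]. Above this load, a cued trajectory can still approach its target before drifting away [3–5]. Building on the theory of gated random networks [6], Goto *et al.* [7] coupled such a network to a random layer of neuromodulators that slow or stop individual neurons. Their simulations and dynamical mean-field theory (DMFT) indicate that binary gates make the transient permanent, at some cost in fidelity.

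Their model has many adjustable parts, including the gain, the gate steepness, the modulatory time constant and the rank of the modulatory coupling. Could better choices, or a better modulatory signal, bring the overlap close to one? Rigorous results on minima of the Hopfield energy [8,9] do not answer this, because a frozen state need not be a minimum. Numerical DMFT treats one parameter choice and one time window at a time.

Here we prove one bound that covers all these choices and all times, with $N\to\infty$ taken first. The proof rests on a sign property. Although the couplings have both signs, the response function of the effective single neuron is nonnegative. The noise fields at all times then share a Gaussian component that the neuron cannot subtract. To our knowledge the resulting bound is new even without gates.

Section II defines the model and its single-site description. Section III states the results. Section IV proves the ceiling for the single-site process, and Sec. V evaluates it and gives the constructions. Section VI discusses its scope. The Supplementary Information (SI) passes from the many-body network to the single-site process and reviews related work.

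## II. MODEL AND BACKGROUND

### A. Hebbian network with broadcast gating

The pattern entries $\xi_i^\mu$ are independent uniform signs, with $1\le\mu\le P$ and $P/N\to\alpha\in(0,\infty)$. As in [7], $J_{ij}=\sum_\mu\xi_i^\mu\xi_j^\mu$ includes the diagonal. The target is $\xi_i=\xi_i^1$. Given a gain $g>0$ and a step $\Delta\in(0,1]$, put $\beta=g/\sqrt\alpha$ and

$$
x_i(t+1)=x_i(t)+\Delta\,\sigma_i(t)\,[\beta h_i(t)-x_i(t)],\qquad h_i=\frac1N\sum_jJ_{ij}\tanh x_j. \tag{1}
$$

A *readout* is a nondecreasing Lipschitz map $\chi:\mathbb R\to[-1,1]$. Its overlap is

$$m_N^\chi(t)=\frac1N\sum_i\xi_i\,\chi(x_i(t)).$$

The choice $\chi=\tanh$ gives the overlap used in [7]. Steep readouts approximate the sign overlap.

#### 1. Cues

Neuron $i$ carries a finite-dimensional sub-Gaussian label $\omega_i$ that includes $x_i(0)$. The pairs $(\xi_i,\omega_i)$ are iid, have a law that does not depend on $N$, and are independent of the other patterns. Set

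$$b=\mathbb E[\xi\mid\omega],\qquad L=\operatorname{artanh}b,\qquad q=\mathbb E\,b^2 .$$

Throughout we assume $q>0$ and $b\,x(0)\ge0$. The three single-pattern cues of [7] satisfy this, for any amplitudes $a,c>0$:

- **Sign-flip.** $x(0)=\pm a\xi$, with the wrong sign having probability $\varepsilon\in(0,1/2)$. Here $b=(1-2\varepsilon)\operatorname{sgn}x(0)$.
- **Mask.** $x(0)=a\xi$ with probability $q$, and $x(0)=0$ otherwise. Here $b=\operatorname{sgn}x(0)$.
- **Additive.** $x(0)=c\,\xi+\mathcal N(0,1)$. Here $b=\tanh(c\,x(0))$.

A cue is *matched* if $\tanh x(0)=\nu b$ for a constant $\nu>0$. Sign-flip and mask cues are matched, as is the additive cue with $c=1$.

#### 2. Gates

Let $U$ be an $N\times K$ matrix of iid standard Gaussians, where $K$ may depend on $N$. It is independent of the *environment*, meaning the patterns, the labels and any further randomness. A *broadcast gating* has the form

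$$
\sigma_i(t)=S_t\big(\omega_i,(U\mathbf p_t)_i\big)\in[0,1]. \tag{2}
$$

Each $S_t$ is measurable, independent of $N$, and nondecreasing in its second argument. It may be discontinuous. The signal $\mathbf p_t\in\mathbb R^K$ is any measurable function of the environment and of $U\mathbf p_0,\dots,U\mathbf p_{t-1}$. It may thus use the whole history of the network, and even the target pattern. It reaches each neuron only through that neuron's random row of $U$.

The model of [7] is

$$
\dot x_i=\frac{\beta h_i-x_i}{1+e^{-\gamma z_i}},\qquad \tau_z\dot{\mathbf z}=-\mathbf z+\frac{W\tanh\mathbf x}{\sqrt N}, \tag{3}
$$

with iid Gaussian $W$. We include $z_i(0)$ in $\omega_i$. In the Euler scheme simulated there, $\mathbf z(t)=(1-\Delta/\tau_z)^t\mathbf z(0)+W\mathbf p_t$, where $\mathbf p_t$ is a linear combination of earlier activities. This is a broadcast gating for every $\gamma\in[0,\infty]$. The same holds for their low-rank couplings $W=UV^\top/\sqrt N$, with independent Gaussian factors and $K\le N$.

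### B. Review of the single-site description

Let $\Omega$ consist of $\omega$ and further variables independent of $(\xi,\omega)$. Take maps $F_t(\Omega;u_0,\dots,u_{t-1})\in[-1,1]$ that are continuously differentiable in $u$, with bounded derivatives. They define a *single-site process* recursively:

$$
\begin{gathered}
\phi_t=F_t(\Omega;u_0,\dots,u_{t-1}),\qquad m_t=\mathbb E[\xi\phi_t],\qquad R_{ts}=\mathbb E\,\frac{\partial F_t}{\partial u_s},\\
\psi_t=\phi_t+\sum_{s<t}R_{ts}\psi_s,\qquad u_t=\xi m_t+\eta_t,\qquad \mathbb E[\eta_t\eta_s]=\alpha\,\mathbb E[\psi_t\psi_s].
\end{gathered}\tag{4}
$$

Here $\eta$ is a centered Gaussian sequence independent of $(\xi,\Omega)$. We call the $u_t$ *cavity fields*.

Given gates $\sigma_t=\sigma_t(\Omega)\in[0,1]$, the *gated process* is the case

$$
\phi_t=\tanh x_t,\qquad x_{t+1}=(1-\Delta\sigma_t)x_t+\Delta\sigma_t\beta h_t,\qquad h_t=u_t+\alpha\psi_t. \tag{5}
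$$

With $G=(I-R)^{-1}$ we have $\psi=G\phi$, so these are the discrete-time DMFT equations of [5,7].

A single-site process is *cooperative* if every $F_t$ is nondecreasing in each cavity field and every $m_t$ is nonnegative.

## III. MAIN RESULTS

### A. The ceiling

Let $Z$ be an independent standard Gaussian, with distribution function $\Phi$. For $r>0$ put $Y=r\xi+Z$. The best overlap obtainable from the cue and $Y$ is that of $\operatorname{sgn}(L+rY)$, namely

$$
\mathcal M(r)=\mathbb E\big|\mathbb E[\xi\mid b,Y]\big|=\frac12\,\mathbb E\!\int\big|(1+b)\Phi'(y-r)-(1-b)\Phi'(y+r)\big|\,dy. \tag{6}
$$

This function is continuous and nondecreasing.

Let $\mathcal K_r$ be the closed convex cone of square-integrable variables $k(b,Y)$ that are nondecreasing in $Y$. Let $f_r$ be the $L^2$ projection of $\xi-rZ$ onto $\mathcal K_r$, which is an isotonic regression. Define

$$
\Psi(r)=\mathbb E f_r^2,\qquad r_*=\inf\{r>0:\Psi(r)\le\alpha r^2\}. \tag{7}
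$$

**Theorem 1.** *Fix $\alpha>0$ and a cue as in Sec. II A. For the dynamics (1) with any gain, step, broadcast gating and readout, and for every fixed $t$ and $\delta>0$,*

$$
\lim_{N\to\infty}\mathbb P\big(m_N^\chi(t)>\mathcal M(r_*)+\delta\big)=0 .
$$

*The same holds at every fixed time for the differential equation (3) with $\gamma<\infty$, any $\tau_z>0$, and iid or low-rank Gaussian $W$.*

The classical capacity is contained in (7). If one formally sets $b=0$ and projects only onto multiples of $\operatorname{sgn}Y$, the equation $\Psi(r)=\alpha r^2$ becomes $2\Phi(r)-1-2r\Phi'(r)=r\sqrt\alpha$. This is the zero-temperature equation of Amit, Gutfreund and Sompolinsky [2].

### B. Closed-form estimates

Put

$$
\lambda(r)=\mathbb E\big[Z^2\,\big|\,|Z|<r\big]=1-\frac{2r\Phi'(r)}{2\Phi(r)-1},\qquad \bar\alpha=\sup_{r>0}\frac{\lambda(r)^2}{r^2}\approx0.150,\qquad r_1=\sqrt{q/\alpha}.
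$$

**Theorem 2.** *For every $r>0$,*

$$
q\le\Psi(r)\le q+\mathbb E\Big[(1-b^2)\Big(\frac{4\lambda(r)-b^2}{4-b^2}\Big)_+^2\Big]\le q+(1-q)\lambda(r)^2. \tag{8}
$$

*Consequently $r_1\le r_*\le\alpha^{-1/2}$. If $\alpha>(1-q)\bar\alpha$, then*

$$
\frac q\alpha\le r_*^2\le\frac{q}{\alpha-(1-q)\bar\alpha}. \tag{9}
$$

*For sign-flip cues and $\alpha\ge4/3$, we have $r_*=r_1$.*

### C. Sharpness

**Theorem 3.**

*(a) For a matched cue, any gain and $\Delta=1$, there are gates depending only on each neuron's cue such that the sign overlap after one step converges in probability to $\mathcal M(r_1)$. Steep readouts come arbitrarily close to this value. Closing all gates afterwards preserves it forever.*

*(b) For every load and cue, the supremum of $m_t$ over all times and all cooperative processes equals $\mathcal M(r_*)$.*

Part (b) shows that cooperativity alone cannot give a better bound. The processes constructed for it are not claimed to have the gated form (5).

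Let $M_{\rm opt}$ be the supremum of the levels that $m_N^\chi(t)$ exceeds with probability not tending to zero, over all gains, steps, broadcast gatings, readouts and fixed times in (1). For matched cues, Theorems 1 and 3(a) give

$$\mathcal M(r_1)\le M_{\rm opt}\le\mathcal M(r_*).$$

*Exact optimum at high load.* For sign-flip cues, with $\ell=\frac12\log\frac{1-\varepsilon}{\varepsilon}$,

$$
\frac{1-\mathcal M(r)}2=(1-\varepsilon)\,\Phi(-r-\ell/r)+\varepsilon\,\Phi(-r+\ell/r). \tag{10}
$$

When $\alpha\ge4/3$, evaluating this at $r=(1-2\varepsilon)/\sqrt\alpha$ gives $M_{\rm opt}$ exactly.

*The parameters of Goto et al.* The additive cue has $\mathcal M(r)=2\Phi(\sqrt{c^2+r^2})-1$. With $c=1$ its initial overlap is $q\approx0.5504$, the value used at $\alpha=0.4$ in Fig. 2 of [7]. Its initial sign overlap is $0.683$. Each $r$ below satisfies $q+(1-q)\lambda(r)^2\le\alpha r^2$, and the bounds are rounded outwards.

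| $\alpha$ | single pulse, $\mathcal M(r_1)$ | $r$ | upper bound, $\mathcal M(r)$ |
|---|---|---|---|
| 0.2 | 0.947 | 2.05 | 0.978 |
| 0.4 | 0.876 | 1.26 | 0.893 |
| 0.5 | 0.852 | 1.10 | 0.863 |
| 1.0 | 0.786 | 0.752 | 0.790 |

*Sparse errors.* For sign-flip cues at any load, (10) and $r_*\le\alpha^{-1/2}$ give

$$\frac{1-M_{\rm opt}}2\ge\varepsilon\,\Phi\big(\ell\sqrt\alpha-1/\sqrt\alpha\big).$$

As $\varepsilon\to0$ at fixed $\alpha$, the best possible relative reduction of the error therefore tends to zero.

*Weak cues.* The triangle inequality in (6) gives $\mathcal M(r)\le\sqrt q+r\sqrt{2/\pi}$. For $\alpha>\bar\alpha$, (9) then gives

$$M_{\rm opt}\le\sqrt q\,\Big(1+\sqrt{\tfrac{2}{\pi(\alpha-\bar\alpha)}}\Big).$$

## IV. THE SINGLE-SITE PROCESS AT ALL TIMES

### A. Gating preserves cooperativity

**Lemma 1.** *The gated process is cooperative, and $x_t$ is nondecreasing in the cavity fields.*

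*Proof.* Hold the gate values fixed. We claim that $x_t$, $\phi_t$ and $\psi_t$ are odd, coordinatewise nondecreasing functions of $(x_0,u_0,\dots,u_{t-1})$. If this holds before time $t$, it holds for $x_t$ and $\phi_t$, because all coefficients in (5) are nonnegative. Hence $R_{ts}\ge0$, and it holds for $\psi_t$.

Now suppose $m_s\ge0$ for $s<t$. Monotonicity gives

$$m_t=\mathbb E[\xi F_t(\Omega;\xi m+\eta)]\ge\mathbb E[\xi F_t(\Omega;\eta)]=\mathbb E\big[b\;\mathbb E_\eta F_t(\Omega;\eta)\big].$$

At fixed gate values, the inner average is odd and nondecreasing in $x_0$, since $\eta$ is symmetric. As $bx_0\ge0$, the right side is nonnegative. ∎

### B. A correlation inequality

Fix $r>0$, write $f=f_r$, and let $w=f+rZ-\xi$. Projection onto a cone gives

$$
\mathbb E[wk]\ge0\quad(k\in\mathcal K_r),\qquad \mathbb E[wf]=0. \tag{11}
$$

The cone is stable under multiplication by indicators of events determined by $b$, so (11) also holds conditionally on $b$. Taking $k=\pm1$ gives $\mathbb E[w\mid b]=0$, that is, $\mathbb E[f\mid b]=b$.

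We also have $|f|\le1$. To see this, let $k$ be either $(f-1)_+$ or $\min(f+1,0)$. Both $k$ and $f-k$ lie in the cone, so (11) forces $\mathbb E[wk]=0$. Monotonicity gives $\mathbb E[Zk]\ge0$, and $(f-\xi)k\ge k^2$ pointwise. Hence $k=0$.

The next lemma extends (11) to test functions that depend on $\xi$ in the unfavorable direction.

**Lemma 2.** *Let $k_+(b,y)\le k_-(b,y)$ be bounded, measurable and nondecreasing in $y$. Then $\mathbb E[w\,k_\xi(b,Y)]\ge0$.*

*Proof.* Condition on $b$. We have $w=w_\xi(Y)$, where

$$w_\pm(y)=f(y)+ry\mp(1+r^2).$$

These functions are strictly increasing. Since $|f|\le1$, they change sign at points $y_+\ge r$ and $y_-\le-r$, respectively. Put $a_\pm=k_\pm(y_\pm)$.

Suppose $a_-\ge a_+$. Pointwise, $w_\pm\,(k_\pm-a_\pm)\ge0$. Using $\mathbb Ew=0$, we get

$$\mathbb E[wk_\xi]\ge\mathbb E[wa_\xi]=(a_--a_+)\,\mathbb E[(f+1)\mathbf 1_{\xi=-1}]\ge0 .$$

Suppose instead $a_-<a_+$. Define $k=k_-$ for $y\le y_-$ and $k=\max(a_-,k_+)$ for $y>y_-$. Then $k$ is nondecreasing and $k_+\le k\le k_-$. It differs from $k_+$ only where $y<y_+$, and there $w_+<0$. It differs from $k_-$ only where $y>y_-$, and there $w_->0$. Thus $wk_\xi\ge wk$ pointwise, and (11) applies. ∎

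### C. A noise component shared by all times

**Proposition 1.** *Consider a cooperative process and a time $t$. Let $F(\Omega;u_0,\dots,u_{t-1})\in[-1,1]$ be nondecreasing in the cavity fields. Then $\mathbb E[\xi F]\le\mathcal M(r_*)$.*

*Proof.* Fix $r>0$ with $\Psi(r)\le\alpha r^2$. With a further independent standard Gaussian $Z'$, put

$$v=\frac1r\Big(f_r(b,Y)+\sqrt{\alpha r^2-\Psi(r)}\;Z'\Big),\qquad\text{so that}\quad\mathbb Ev^2=\alpha .$$

*Step 1: coupling.* We realize $(Z,\eta_0,\eta_1,\dots)$ as a centered Gaussian sequence, independent of $(\xi,\Omega,Z')$, such that

$$\kappa_t:=\mathbb E[Z\eta_t]=\mathbb E[v\psi_t].$$

Once $Z,\eta_0,\dots,\eta_{t-1}$ are defined, so are $v,\psi_0,\dots,\psi_t$. The Gram matrix of $(v/\sqrt\alpha,\sqrt\alpha\,\psi_0,\dots,\sqrt\alpha\,\psi_t)$ is positive semidefinite, and by induction it extends the covariance of $(Z,\eta_0,\dots,\eta_{t-1})$. We can therefore realize it by taking $\eta_t$ to be a linear combination of these Gaussians and a fresh one. The law of $\eta$ is the one prescribed by (4).

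*Step 2: an identity.* Gaussian integration by parts gives $\mathbb E[Z\phi_t]=\sum_{s<t}R_{ts}\kappa_s$. The recursion for $\psi_t$ then yields

$$\kappa_t=\mathbb E[v\phi_t]+\sum_{s<t}R_{ts}\kappa_s=\tfrac1r\,\mathbb E[f_r\phi_t]+\mathbb E[Z\phi_t].$$

Therefore

$$
d_t:=r\kappa_t-m_t=\mathbb E[w\phi_t]. \tag{12}
$$

*Step 3: $d_t\ge0$ for all $t$.* Assume this for all $s<t$. Then $\kappa_s\ge m_s/r\ge0$. The residuals $\eta_s^\perp=\eta_s-\kappa_sZ$ are jointly independent of $(Z,\xi,\Omega)$, and

$$u_s=\kappa_sY-d_s\xi+\eta_s^\perp .$$

For any $F$ as in the statement, define

$$k_\pm(b,y)=\mathbb E\Big[F\big(\Omega;(\kappa_sy\mp d_s+\eta_s^\perp)_{s<t}\big)\,\Big|\,b\Big].$$

These functions are nondecreasing in $y$, and $-1\le k_+\le k_-\le1$. Since $\mathbb P(\xi=1\mid\Omega)=(1+b)/2$, the variables $\Omega$ and $\xi$ are conditionally independent given $b$. Hence

$$\mathbb E[F\mid b,\xi,Z]=k_\xi(b,Y).$$

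Taking $F=F_t$, Lemma 2 and (12) give $d_t\ge0$.

*Step 4: readout.* For general $F$, we have $\xi k_\xi\le\xi k_-$. Thus

$$\mathbb E[\xi F]\le\mathbb E[\xi\,k_-(b,Y)]\le\mathcal M(r).$$

Let $r$ tend to $r_*$ through values satisfying $\Psi(r)\le\alpha r^2$. ∎

By Lemma 1, the proposition applies to $F=\chi(x_t)$ for every gated process. SI Sec. S1 deduces Theorem 1 from this.

## V. EVALUATING AND ATTAINING THE CEILING

### A. Proof of Theorem 2

Since $\mathbb E[f\mid b]=b$, we have $\Psi=q+\mathbb E\operatorname{Var}(f\mid b)\ge q$. Now condition on $b$, and write $f$ as a constant plus $\int\mathbf 1_{Y>y}\,df(y)$. By (11),

$$
\operatorname{Var}f=\operatorname{Cov}(\xi,f)-r\,\mathbb E[Zf]=\int[\Gamma(y)-H(y)]\,df(y), \tag{13}
$$

where, with $D(y)=\Phi(y+r)-\Phi(y-r)$,

$$
\begin{aligned}
\Gamma(y)&=\operatorname{Cov}(\xi,\mathbf 1_{Y>y})=\tfrac12(1-b^2)D(y),\\
H(y)&=r\,\mathbb E[Z\mathbf 1_{Y>y}]=\tfrac12(1-\lambda)D(0)\,e^{-y^2/2}(\cosh ry+b\sinh ry).
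\end{aligned}
$$

We compare $\Gamma$ and $H$ through two elementary inequalities.

First, $\lambda\le r^2/3$, because $\Phi'(s)$ decreases in $|s|$. The power series gives $\cosh sy\le1+(s/r)^2(\cosh ry-1)$ for $|s|\le r$. Hence

$$
D(y)=e^{-y^2/2}\int_{-r}^r\Phi'(s)\cosh sy\,ds\le D(0)\,e^{-y^2/2}\,\frac{2+\cosh ry}3. \tag{14}
$$

Second, define $\theta$ by $3\theta=(1-b^2)/(1-b^2/4)$. Then $3\theta\le1-3b^2/4$, so $\theta(2+3\theta)\le1-b^2$. Equivalently, $(1-\theta)^2-b^2\ge4\theta^2$. It follows that

$$
(1-\theta)\cosh ry+b\sinh ry\ge\sqrt{(1-\theta)^2-b^2}\ge2\theta. \tag{15}
$$

Together, (14) and (15) give $H\ge\frac{1-\lambda}{1-b^2/4}\,\Gamma$. Substituting in (13) and applying Cauchy–Schwarz,

$$\operatorname{Var}f\le\Big(\frac{4\lambda-b^2}{4-b^2}\Big)_+\operatorname{Cov}(\xi,f)\le\Big(\frac{4\lambda-b^2}{4-b^2}\Big)_+\sqrt{(1-b^2)\operatorname{Var}f}.$$

The fraction is at most $\lambda$, because $\lambda\le1$. This proves (8).

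The bounds on $r_*$ follow from $q\le\Psi\le1$ and $\Psi(r)\le q+(1-q)\bar\alpha r^2$. For a sign-flip cue, $b^2=q$. If $\alpha\ge4/3$, then $4\lambda(r_1)\le4q/(3\alpha)\le b^2$, so $\Psi(r_1)=q=\alpha r_1^2$. ∎

### B. A single gate pulse: proof of Theorem 3(a)

For a matched cue, $m_0=\nu q$ and $\mathbb E\eta_0^2=\alpha\nu^2q$. Thus

$$h_0=\alpha\nu\,(b+r_1Y),\qquad Y=r_1\xi+Z,$$

where $Z$ is $\eta_0$ normalized to unit variance. For $0<|b|<1$, choose the gate by

$$\frac{1-\sigma_0}{\sigma_0}=\alpha\beta\nu\,\frac{L-b}{x_0}.$$

The right side is positive, because $L-b$ and $x_0$ both have the sign of $b$. Take $\sigma_0=1$ when $b=0$. In both cases

$$x_1=\sigma_0\,\alpha\beta\nu\,(L+r_1Y).$$

When $|b|=1$ the cue is certainly correct, and we take $\sigma_0=0$.

So $x_1\ne0$ almost surely, and its sign is the Bayes decision, with overlap $\mathcal M(r_1)$. Lemma S1 transfers this to the network. For sign-flip cues the pulse has the same height at every neuron. ∎

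### C. Cooperative processes: proof of Theorem 3(b)

Proposition 1 gives the upper bound. For the lower bound, start with $\phi_0=b$, so that $u_0$ is proportional to $r_1\xi+Z$. If $r_*=r_1$, go directly to the readout below. Otherwise fix $r'\in(r_1,r_*)$. Norms in this proof are $L^2$ norms.

The quantity $\sqrt{\Psi(r)}$ is the supremum of $\mathbb E[(\xi-rZ)k]/\|k\|$ over nonzero bounded $k(b,y)$ that are smooth and nondecreasing in $y$. It is therefore lower semicontinuous in $r$. By compactness and the definition of $r_*$, there is $\delta>0$ such that $\Psi-r\sqrt{\alpha\Psi}\ge2\delta$ on $[r_1,r']$.

Suppose that we have constructed

$$Y=\sum_{s<t}a_su_s=r\xi+Z,\qquad a_s\ge0,\quad\|Z\|=1,\quad r\in[r_1,r'].$$

Put $\bar\psi=\sum_sa_s\psi_s$, so that $\alpha\|\bar\psi\|^2=1$. Mollify $f_r$ in $y$ to obtain a smooth nondecreasing $k$ with $|k|\le1$ and

$$\mathbb E[(\xi-rZ)k]-r\sqrt\alpha\,\|k\|\ge\delta .$$

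Set $\phi_t=k(b,Y)$. Then $m_t\ge0$, so the process remains cooperative. Integration by parts gives $R_{ts}=a_s\mathbb E[Zk]$, and so $\psi_t=k+\mathbb E[Zk]\,\bar\psi$. It follows that

$$\mathbb E[Z\eta_t]=\alpha\,\mathbb E[\bar\psi\psi_t]\le\sqrt\alpha\,\|k\|+\mathbb E[Zk],\qquad\|\eta_t\|\le\sqrt\alpha+1 .$$

In particular, $m_t-r\,\mathbb E[Z\eta_t]\ge\delta$. The new combination $Y+\epsilon u_t$ has signal-to-noise ratio

$$\frac{r+\epsilon m_t}{\|Z+\epsilon\eta_t\|}\ge r+\epsilon\delta-O(\epsilon^2),$$

where the implied constant depends only on $\alpha$ and $r'$. With one fixed small $\epsilon$, the ratio exceeds $r'$ after finitely many steps.

Finally, read out a smooth nondecreasing approximation of $\operatorname{sgn}(L+rY)$, and let $r'\uparrow r_*$. ∎

## VI. CONCLUSION AND OUTLOOK

Broadcast gating can preserve a retrieved state, but in the thermodynamic limit it cannot carry the overlap past $\mathcal M(r_*)$. At the load and cue of Fig. 2 of [7], no such gating improves on a single pulse by as much as $0.02$. For sign-flip cues and $\alpha\ge4/3$, none improves on it at all. Outside the latter case we have in general only bounds on the optimum over gatings.

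Our results take $N\to\infty$ at an arbitrary fixed time, and do not address times growing with $N$. Binary gates are covered in discrete time, at every step size, but we have not treated the discontinuous differential equation itself. The sparse modulatory couplings and two-pattern mixture cues of [7] are also outside the theorem.

To pass the ceiling, a circuit must break one of its hypotheses. Natural candidates are gates that read their own neuron's input, modulatory wiring that depends on the patterns at the receiving end, and nonmonotonic neurons [10,11].

## SUPPLEMENTARY INFORMATION

### S1. From the network to the single-site process

For $N$-vectors, write $\|\mathbf x\|^2=N^{-1}\sum_ix_i^2$. With probability tending to one, $\|\mathbf x(0)\|$ and the operator norm of $J/N$ are bounded by a constant. For (3), so are $\|\mathbf z(0)\|$ and the operator norm of $W/\sqrt N$. We work on this event. Terms $o(1)$ tend to zero in probability.

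#### S1.1. Gates fixed in advance

We use the state evolution theorem for rectangular matrices of Wang, Zhong and Fan [12], in the following special case.

Let $A$ be an $N\times n$ matrix with iid uniform entries $\pm N^{-1/2}$, where $n/N\to\alpha$. Give its rows iid sub-Gaussian side information, independent of $A$. Consider

$$\boldsymbol\zeta_t=A^\top\boldsymbol\phi_t-\sum_{s<t}\mathbb E\Big[\frac{\partial\phi_t}{\partial\eta_s}\Big]\mathbf o_s,\qquad \boldsymbol\eta_t=A\mathbf o_t-\alpha\sum_{s\le t}\mathbb E\Big[\frac{\partial o_t}{\partial\zeta_s}\Big]\boldsymbol\phi_s .$$

Here $o_t$ is a Lipschitz function of $\zeta_0,\dots,\zeta_t$. The output $\phi_t$ is a continuous, polynomially bounded function of $\eta_0,\dots,\eta_{t-1}$ and the side information, and is Lipschitz in the $\eta_s$. Both act coordinatewise. Expectations refer to centered Gaussian sequences, independent of the side information, with

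$$\mathbb E[\zeta_t\zeta_s]=\mathbb E[\phi_t\phi_s],\qquad\mathbb E[\eta_t\eta_s]=\alpha\,\mathbb E[o_to_s].$$

If these covariances are nonsingular, the joint empirical law of the side information and $(\boldsymbol\eta_0,\dots,\boldsymbol\eta_t)$ converges to the corresponding limit in Wasserstein-2 distance.

**Lemma S1.** *Suppose $\sigma_i(t)=\sigma_t(\Omega_i)$ for fixed measurable maps $\sigma_t$, where the $(\xi_i,\Omega_i)$ are iid and independent of the other patterns. For each $t$, the empirical law of $(\xi_i,x_i(t),h_i(t))$ converges in probability, in Wasserstein-2 distance, to the law of $(\xi,x_t,h_t)$ in (5).*

*Proof.* Let the columns of $A$ be the other patterns divided by $\sqrt N$. Take $\xi_i$, $x_i(0)$ and the gate values as side information. Choose $\phi_t$ as in (4)–(5), and let $o_t=\zeta_t+\sum_{s<t}R_{ts}o_s$, so that $o=G\zeta$. Then

$$\mathbf o_t=A^\top\boldsymbol\phi_t,\qquad AA^\top\boldsymbol\phi_t=\boldsymbol\eta_t+\alpha(G\boldsymbol\phi)_t,$$

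and $\eta$ has the covariance in (4).

This iteration is (1) with the empirical target overlap replaced by $m_t$. By state evolution, its own empirical overlap converges to $m_t$. Induction on $t$ and the operator norm bound show that it differs from (1) by $o(1)$ in norm.

If a covariance is singular, add $\epsilon$ times a fresh random sign to each output at each step. This makes all the covariances nonsingular. It moves the network trajectory by $O(\epsilon)$, uniformly in $N$. The single-site laws and the coefficients $m_t,R_{ts}$ are continuous in $\epsilon$, by induction and bounded convergence. Let $\epsilon\to0$. ∎

#### S1.2. A tail bound uniform in the gates

**Lemma S2.** *Let $Q_t=\beta h_t-x_t$ in a gated process. For $t\Delta\le\mathsf T$ and all $B\ge0$,*

$$\big(\mathbb E(|Q_t|-B)_+^2\big)^{1/2}\le Ce^{-B^2/C},$$

*where $C$ depends only on $\alpha$, $g$, $\mathsf T$ and the cue.*

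*Proof.* Let $\Lambda=2\beta(1+\alpha)$ and $\vartheta=(1+\Lambda\Delta)^{-1}$. For a function $X$ of $\Omega$ and the cavity fields, put

$$[X]_t=\sup\sum_{s\le t}\vartheta^{t-s}\,|\partial X/\partial u_s| .$$

We claim that $[x_t]_t\le1/2$. If this holds up to time $t$, then $\sum_{s'}\vartheta^{s-s'}R_{ss'}\le1/2$ for all $s\le t$. The recursion for $\psi$ gives $[\psi_s]_s\le1$. Hence

$$[x_{t+1}]_{t+1}\le\vartheta\big(\tfrac12+\Delta\beta(1+\alpha)\big)=\tfrac12 .$$

The same bound on $R$ gives $|\psi_t|\le2\vartheta^{-t}\le2e^{\Lambda\mathsf T}$. So $h_t$ is a bounded variable plus a Gaussian of bounded variance. Since $|x_t|\le|x_0|+\beta\Delta\sum_{s<t}|h_s|$, the sub-Gaussian norm of $Q_t$ is bounded as required. ∎

#### S1.3. Adaptive signals: Theorem 1 in discrete time

Fix a number of steps $T$. Adding unused columns to $U$, we may assume $K\ge T$.

We use Gaussian conditioning, as in [13]. Apply Gram–Schmidt to $\mathbf p_0,\dots,\mathbf p_{T-1}$, choosing a new unit vector by a fixed rule whenever a signal lies in the previous span. This gives orthonormal vectors $\mathbf e_t$, each determined by the environment and $U\mathbf e_0,\dots,U\mathbf e_{t-1}$. Conditionally on these data, $U$ is still standard Gaussian on the orthogonal complement of the earlier $\mathbf e_s$.

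The vectors $\mathbf n_i=((U\mathbf e_t)_i)_{t<T}$ are therefore iid standard Gaussian in $\mathbb R^T$ and independent of the environment. Moreover,

$$\sigma_i(t)=S_t(\omega_i,\mathbf a_t\cdot\mathbf n_i),$$

where the coefficient $\mathbf a_t\in\mathbb R^T$ is random but common to all neurons. Set $\Omega_i=(\omega_i,\mathbf n_i)$.

For fixed $(\omega,\mathbf n,y)$, the set $\{\mathbf a:S_t(\omega,\mathbf a\cdot\mathbf n)>y\}$ is a half-space, the empty set or all of $\mathbb R^T$. Any $j$ such sets produce $O(j^T)$ membership patterns. The functions $S_t(\omega,\mathbf a\cdot\mathbf n)$, indexed by $\mathbf a$, thus form a bounded VC-subgraph class. Such a class is totally bounded in $L^2$, and its squared differences obey a uniform law of large numbers [14, Theorems 2.6.7 and 2.4.3].

For each $\epsilon>0$ there is consequently a finite list of deterministic coefficient sequences with the following property. With probability tending to one, some sequence in the list gives gates $\boldsymbol\sigma'$ satisfying $\|\boldsymbol\sigma(t)-\boldsymbol\sigma'(t)\|\le\epsilon$ for all $t<T$. Let $\mathbf x'$ be the trajectory under these gates. Lemmas S1 and S2 apply simultaneously to the whole list.

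Writing $\mathbf Q=\beta\mathbf h-\mathbf x$ and taking products coordinatewise, we have

$$
\|\boldsymbol\sigma\mathbf Q-\boldsymbol\sigma'\mathbf Q'\|\le C\|\mathbf x-\mathbf x'\|+B\|\boldsymbol\sigma-\boldsymbol\sigma'\|+\|(|\mathbf Q'|-B)_+\|. \tag{S1}
$$

Iterating gives

$$\max_{t\le T}\|\mathbf x(t)-\mathbf x'(t)\|\le C_T\big(B\epsilon+e^{-B^2/C}\big)+o(1),$$

with constants that do not depend on the list. The right side is made arbitrarily small by choosing first $B$ and then $\epsilon$.

By Lemma S1, Lemma 1 and Proposition 1, every trajectory in the list has readout overlap at most $\mathcal M(r_*)+o(1)$. Since $\chi$ is Lipschitz, the same holds for $\mathbf x$. ∎

The same approximation transfers Lemma S2 to the actual trajectory:

$$
\|(|\mathbf Q(t)|-B)_+\|\le Ce^{-B^2/C}+o(1)\qquad(t\Delta\le\mathsf T), \tag{S2}
$$

with $C$ independent of $\Delta$.

#### S1.4. Theorem 1 in continuous time

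Let $\gamma<\infty$, and let $\mathcal V$ be the vector field of (3) in the variables $\mathbf X=(\mathbf x,\mathbf z)$. The gate is Lipschitz, so (S1) gives

$$\|\mathcal V(\mathbf X)-\mathcal V(\mathbf X')\|\le C(1+B)\|\mathbf X-\mathbf X'\|+\|(|\mathbf Q'|-B)_+\| .$$

Also $\|\mathcal V(\mathbf X)\|\le C(1+\|\mathbf X\|)$, so the exact solution has bounded speed on $[0,\mathsf T]$.

Take $\mathbf X'$ to be the Euler trajectory with a step $\Delta$ that divides $\mathsf T$. By (S2) and Gronwall's inequality, the two trajectories differ at time $\mathsf T$ by at most

$$Ce^{C(1+B)\mathsf T}\big(\Delta+e^{-B^2/C}\big)+o(1).$$

Choose $B$ large and then $\Delta$ small. The discrete-time bound does not depend on $\Delta$, so it passes to (3). ∎

### S2. Relevant literature

#### S2.1. Clark, and Goto and colleagues: transient and frozen retrieval

Equations (4)–(5) are those of Clark [5] and Goto *et al.* [7], who study their solutions numerically. The first few steps for binary neurons were computed by Gardner, Derrida and Mottishaw [3]. The new ingredients here are Lemma 2 and the invariant $d_t\ge0$, which bound every solution without solving it.

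#### S2.2. Meilijson and Ruppin: Bayesian retrieval

Keeping the cue as an external field was studied in [15]. Meilijson and Ruppin [16] analyzed Bayesian decision rules over one and two updates, and found a nonmonotonic optimal signal function. The one-step rule in Theorem 3(a) is this classical Bayes rule, which we implement with a gate. Our $f_r$ is the monotone projection of $(1+r^2)\tanh(L+rY)-rY$, a function of the same slanted-sigmoid type as theirs.

#### S2.3. Lower bounds for first-order methods

Celentano, Montanari and Wu [17] bound the performance of general first-order algorithms in regression and low-rank estimation. Their class allows nonmonotone updates, so their method does not detect the cost of monotonicity. That cost has been studied for static convex estimators in [18] and in [19], where a monotone projection of a score function identifies the best convex loss. Equation (7) is analogous to those results, but applies along trajectories and assumes neither convexity nor convergence.
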